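# Sparse idempotent density matrices for finite-range Hamiltonians: the optimal energy exponent without a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear-scaling electronic structure methods need sparse density matrices, while the constraints of the problem require idempotent ones. We determine, up to logarithms, how much energy may be lost when both conditions are imposed exactly. Consider a bounded finite-range Hamiltonian in an orthonormal basis of bounded spatial density, in any dimension. We construct orthonormal orbitals with supports of diameter at most $R$ whose energy per unit volume exceeds the minimum by $O(R^{-2}\log^6R)$. No spectral gap or periodicity is assumed. The number of orbitals may be prescribed, at a total extra cost independent of the volume. The exponent 2 cannot be improved for one-band periodic metals with a regular Fermi point, nor for periodic Chern insulators. The same exponent is obtained for Schrödinger operators with smooth bounded potentials. It also holds for Hartree-Fock energies with finite-range interactions, at Aufbau points with bounded local density of states.

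**Keywords** Density matrix · Exact restoration · Sparsity · Linear scaling · Localized orbitals · Metals

## 1 Introduction

Consider a system of electrons described by $K$ orthonormal basis functions, each attached to a point of $\mathbb R^d$. Its closed-shell density matrix solves

$$\text{Minimize } f(X)\quad\text{subject to}\quad X=X^*,\quad X^2=X,\quad \operatorname{Tr}X=N. \tag{1}$$

The basic case is $f(X)=\operatorname{Tr}(HX)$. This is the tight-binding problem, and also the problem solved at each self-consistent field iteration.

Francisco, Martínez, Martínez and Pisnitchenko [1] proposed an Inexact Restoration method for (1). Their goal was a method that scales linearly, keeps the iterates sparse, and remains efficient when there is no gap at the Fermi level. Their analysis needs the restored iterates to be exactly feasible, and in their large-scale experiment a block-diagonal structure excluded fill-in. This leaves a question that precedes the design of any algorithm. *How close to optimal can an exactly feasible matrix be, if its entries must vanish beyond distance $R$?* The same question underlies the truncated density matrix and localized orbital methods [2–4].

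For a general finite-range $H$ there are two elementary estimates. Cutting the system into cubes gives an exact projection, with an error $O(R^{-1})$ per unit volume that comes from the broken bonds. A smooth partition of unity reduces the error to $O(R^{-2})$, by the IMS localization formula [5], but produces only a matrix $0\le X\le I$. Purifying that matrix destroys its sparsity. We know of no earlier general bound for exact projections that improves on $R^{-1}$.

More is known under additional hypotheses or with weaker requirements. With a gap, the density matrix decays exponentially [6], so its truncations are almost idempotent. For constant coefficients with reflection symmetry, the local trigonometric bases of Coifman and Meyer [7] give cuts that are both smooth and orthogonal. For metals, localized bases have been obtained by giving up orthogonality or enlarging the subspace [8, 9]. Strictly local projections are studied in [10]. Periodic ones have zero Chern number [11, 12]; see [13, 14] for recent work on topological obstructions to locality.

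Here we prove that exact idempotency costs at most a logarithmic factor over the smooth estimate. For every bounded finite-range $H$, in a basis of bounded density, the error per unit volume is $O(R^{-2}\log^6R)$. Prescribing $N$ adds $O(R^d)$ to the total error. We also show that the exponent is optimal.

The idea is the following. Around each face of a cubic grid we divide the vector space, rather than the set of basis functions, between the two adjacent cells. The obstacle is the correlation between the two sides. A Householder reflection transfers it to low-energy vectors located near the face. If there are not enough such vectors, then some layer is nearly insulating, and there is correspondingly little to transfer. Intermediate subspaces of this kind also appear in work on almost commuting matrices [15] and in the split property of quantum field theory [16]. We do not use those results.

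The sections have the following contents:

- Section 2: We state the main theorem and describe the geometry.
- Section 3: We construct the splitting across one face.
- Section 4: We assemble the splittings and prove the main theorem.
- Section 5: We treat nonlinear objectives and Schrödinger operators.
- Section 6: We prove the lower bounds.
- Section 7: Conclusions and open questions.

**Notation**

- The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Projections are always orthogonal.
- $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.
- A function of the index is identified with a diagonal matrix. In particular, $1_A$ is the coordinate projection on the index set $A$.
- Spectral projections are written $1(H<0)$, $1(|H|\le E)$, and so on.
- $\Omega(H)=\min\{\operatorname{Tr}(H\rho):0\le\rho\le I\}$ is the sum of the negative eigenvalues of $H$.
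- $E_N(H)$ is the sum of the $N$ smallest eigenvalues of $H$.

## 2 Sparse matricial problem

Each index $i\in\{1,\dots,K\}$ has a center $x_i\in[0,L]^d$, and every unit cube contains at most $\nu$ centers, counted with multiplicity. We write $i\sim j$ if $|x_i-x_j|\le1$. Unless stated otherwise, constants $C$ depend only on $d$ and $\nu$. We often use that each index has at most $C$ neighbors.

A Hermitian matrix $H$ is *local* if $\|H\|\le1$ and $H_{ij}=0$ unless $i\sim j$. Any bounded finite-range Hamiltonian is local in suitable units.

A vector is *$R$-localized* if the centers of its nonzero entries form a set of diameter at most $R$. Let $\mathcal P_R$ be the set of projections whose range has an orthonormal basis of $R$-localized vectors. Every $X\in\mathcal P_R$ is *$R$-banded*, that is, $X_{ij}=0$ whenever $|x_i-x_j|>R$.

**Theorem 2.1** *Let $H\in\mathbb F^{K\times K}$ be local and $2\le R\le L$. Then:*

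1. *There exists $X\in\mathcal P_R$, with entries in $\mathbb F$, such that*
$$\operatorname{Tr}(HX)\le\Omega(H)+CL^dR^{-2}\log^6R.$$
2. *For every $N\in\{0,\dots,K\}$ there exists $X\in\mathcal P_R$, with entries in $\mathbb F$ and $\operatorname{Tr}X=N$, such that*
$$\operatorname{Tr}(HX)\le E_N(H)+C\big(L^dR^{-2}\log^6R+R^d\big).$$

The proof occupies Sects. 2–4. Since $K\le CL^d$, coordinate projections suffice for bounded $R$. So we assume that $R$ is large.

We will use the following identity. Let $A$ be Hermitian and let $Y$ be a projection that commutes with $A$ and satisfies $A=|A|(I-2Y)$. Then, for every projection $X$,

$$\operatorname{Tr}[A(X-Y)]=\|(X-Y)|A|^{1/2}\|_F^2. \tag{2}$$

Indeed, the diagonal blocks of $(X-Y)^2$ with respect to $Y$ are $-Y(X-Y)Y$ and $(I-Y)(X-Y)(I-Y)$.

Define

$$\ell=\frac{R}{2\sqrt d},\qquad D=\ell^{d-2},\qquad \lambda=\log\ell,$$

and divide $\mathbb R^d$ into cubic *cells* of side $\ell$. Given a face $e$, take coordinates $(s,x')\in\mathbb R\times\mathbb R^{d-1}$ with origin at its center and $s$ normal to it. Put

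$$r=\ell/2-|x'|_\infty,\qquad \theta=s/r,$$

with $r=\ell/2$ if $d=1$. The *diamond* of $e$ is the set $\{|s|<r\}$. It consists of the two pyramids with base $e$ and apexes at the centers of the adjacent cells.

The diamonds tile space up to a null set. We translate the grid so that no $x_i$ lies on the boundary of a cell or of a diamond. Let $\Lambda_e$ be the set of indices in the diamond of $e$. At most $C(L/\ell)^d$ of these sets are nonempty.

For $A\subset\Lambda_e$, let $\partial A$ consist of both members of all pairs $i\sim j$ with $i\in A$ and $j\in\Lambda_e\setminus A$.

**Lemma 2.1** *For $i,j\in\Lambda_e$ we have $|r_i-r_j|\le|x_i-x_j|$ and*

$$|\theta_i-\theta_j|\le\frac{2|x_i-x_j|}{\max\{r_i,r_j\}}. \tag{3}$$

*Moreover, let $t\ge1$ and $A_t=\{i\in\Lambda_e:r_i\le t,\ \theta_i<1/2\}$. Then*

$$\#\{i\in\Lambda_e:r_i\le t\}\le CDt^2,\qquad \#\partial A_t\le CDt. \tag{4}$$

*Proof* The functions $r$ and $s$ are 1-Lipschitz, and
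$$\theta_i-\theta_j=\frac{(s_i-s_j)+\theta_j(r_j-r_i)}{r_i}.$$
This identity and its symmetric counterpart give (3).

Let $d\ge2$. The values of $x'$ with $0<r\le t$ are covered by $CDt$ unit cubes, and over them $|s|<t$. This gives the first count. An index in $\partial A_t$ satisfies either $|r-t|\le1$, or both $r\le t+1$ and $|s-r/2|\le2$. Each of these regions of the diamond is covered by $CDt$ unit cubes.

If $d=1$, both sets in (4) are empty for $t<\ell/2$. Otherwise their sizes are at most $C\ell$ and $C$, respectively. □

## 3 Splitting across one face

In this section we fix a nonempty $\Lambda=\Lambda_e$, with $n\le C\ell^d$ elements, and all matrices act on $\mathbb F^\Lambda$. Denote by $1_-$, $1_0$ and $1_+$ the coordinate projections on $\{\theta\le-1/2\}$, $\{|\theta|<1/2\}$ and $\{\theta\ge1/2\}$.

A *splitting* is a projection $\Pi$ such that $1_-\le\Pi\le I-1_+$. Its *cost* is

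$$\gamma(H,\Pi)=\min\{\operatorname{Tr}(H\rho):0\le\rho\le I,\ \rho\Pi=\Pi\rho\}-\Omega(H).$$

Clearly,

$$|\gamma(H-\sigma I,\Pi)-\gamma(H,\Pi)|\le2n|\sigma|. \tag{5}$$

Cutting the bonds that cross the face costs $O(\ell^{d-1})$. The next theorem gains almost a factor $\ell$.

**Theorem 3.1** *Every local matrix $H$ on $\Lambda$ has a splitting with $\gamma(H,\Pi)\le CD\lambda^6$.*

Set $\varepsilon=\ell^{-d-1}$, so that $n\varepsilon\le CD$. Some $\sigma\in[0,\varepsilon]$ lies at distance at least $\varepsilon/(4n)$ from the spectrum of $H$. By (5), we may replace $H$ by $(H-\sigma I)/2$. Thus, for the rest of the section, $H$ is local and has no eigenvalues in $(-g,g)$, where $g=\varepsilon/(8n)$. We write

$$P=1(H<0),\qquad S=I-2P,\qquad \mathcal E(X)=\operatorname{Tr}(HX)-\Omega(H).$$

The first lemma shows that it is enough to find a low-energy projection with little correlation between the two sides.

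**Lemma 3.1** *For every projection $X$ there exists a splitting $\Pi$ such that*

$$\gamma(H,\Pi)\le2\mathcal E(X)+256\,\|1_-X1_+\|_1.$$

*Proof* Let $G_\pm=X1_\pm X+(I-X)1_\pm(I-X)$ and $\Pi'=1(G_--G_+>0)$. Then $\Pi'$ commutes with $X$. Therefore,

$$\delta:=\|(I-\Pi')1_-\|_F^2+\|\Pi'1_+\|_F^2=\tfrac12\big(\operatorname{Tr}(G_-+G_+)-\|G_--G_+\|_1\big).$$

The Powers-Størmer inequality [17] says that $\|G_--G_+\|_1\ge\|G_-^{1/2}-G_+^{1/2}\|_F^2$ for positive semidefinite matrices. So,

$$\delta\le\|G_-^{1/2}G_+^{1/2}\|_1=2\|1_-X1_+\|_1.$$

The equality follows from the polar decompositions of $1_\pm X$ and $1_\pm(I-X)$, since $1_-(I-X)1_+=-1_-X1_+$.

Put $T=1_-+1_0\Pi'1_0$. The Hermitian matrix $\Pi'-T$ has a vanishing middle diagonal block, and its columns outside the middle block have total squared norm $\delta$. Hence $\|\Pi'-T\|_F^2\le2\delta$. The matrix $\Pi=1(T>1/2)$ is a splitting, and it is a projection closest to $T$ in the Frobenius norm. Thus $\|\Pi-\Pi'\|_F^2\le8\delta$.

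Let $X'=(2\Pi-I)X(2\Pi-I)$. Since $\Pi'$ commutes with $X$, we have $\|X'-X\|_F\le4\|\Pi-\Pi'\|_F$. By (2),
$$\mathcal E(X')\le2\mathcal E(X)+2\|X'-X\|_F^2\le2\mathcal E(X)+256\,\delta.$$
The matrix $(X+X')/2$ commutes with $\Pi$, and using it in the definition of $\gamma$ proves the lemma. □

Next we approximate $S$ by a short sum of resolvents. The quadrature is classical [18], and its consequence (7) is the usual low-rank property of spectral projections of banded matrices [19].

**Lemma 3.2** *There exist $J\le C\lambda^2$ nonzero real numbers $y_j$ and weights $w_j>0$, occurring in pairs $\pm y$ with equal weights, such that $\sum_jw_j\le C/(g\varepsilon)$ and*

$$\Big\|S-\sum_{j=1}^Jw_j(H-\mathrm iy_jI)^{-1}\Big\|\le\varepsilon. \tag{6}$$

*Proof* Take nodes $\pm e^{kh}$, $k\in\mathbb Z$, with weights $he^{kh}/\pi$. At a real point $x\ne0$, the $k$-th pair contributes
$$\operatorname{sign}(x)\,\frac h\pi\operatorname{sech}(kh-\log|x|).$$
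By Poisson summation, the sum over $k$ is $\operatorname{sign}(x)+O(e^{-\pi^2/h})$. Choose $h=1/\log(C/\varepsilon)$ and retain the terms with $|kh|\le\log(C/(g\varepsilon))$. For large $C$, the total error on $g\le|x|\le1$ is at most $\varepsilon$. □

Let $\mathcal V$ be the range of $1_+$, and let $B:\mathcal V\to\mathbb F^\Lambda$ be the restriction of the sum in (6). If $H$ is real, so is $B$.

Suppose that $\psi=(H-\mathrm iy_jI)^{-1}v$, with $v=1_+v$, vanishes on $\partial A_t$. Then
$$(H-\mathrm iy_jI)1_{A_t}\psi=1_{A_t}v+[H,1_{A_t}]\psi=0,$$
so $\psi$ vanishes on $A_t$. In other words, the values of $\psi$ on $\partial A_t$ determine its values on $A_t$. By (4),

$$\operatorname{rank}(1_{A_t}B)\le CJDt\qquad(t\ge1). \tag{7}$$

The following two lemmas show that the vectors in the range of $B$ have low energy away from $\{\theta\ge1/2\}$.

**Lemma 3.3** *For every real $q\ge1$ there exists a polynomial $p$ of degree at most $q$ such that $p(\mathrm iy_j)=\mathrm iy_j$ for all $j$, and $|p|\le5J^{3/2}/q$ on $[-1,1]$.*

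*Proof* Let $k$ be the largest odd integer with $1+2J(k-1)\le q$. Then $k\ge q/(5J)$. Define $\phi(x)=(T_k(x)/(kx))^2$, where $T_k$ is the Chebyshev polynomial. On $[-1,1]$ we have $0\le\phi\le\min\{1,(kx)^{-2}\}$. Also, $\phi$ is a product of factors $(1-x^2/\xi^2)^2$ with $\xi$ real, so $\phi(\mathrm iy)\ge1$ for real $y$. The polynomial

$$p(x)=x\Big[1-\prod_{j=1}^J\Big(1-\frac{\phi(x)}{\phi(\mathrm iy_j)}\Big)\Big]$$

has the required degree and values. On $[-1,1]$ it satisfies $|p(x)|\le|x|\min\{1,J(kx)^{-2}\}\le\sqrt J/k$. □

Let $a$ be the function of $\theta$ that equals 1 for $\theta\le-1/2$, equals 0 for $\theta\ge-1/4$, and is affine in between. By (3),

$$|a_i-a_j|\le8|x_i-x_j|/r_i. \tag{8}$$

**Lemma 3.4** *If $Q$ is the projection on a subspace of the range of $aB$, then*

$$\operatorname{Tr}(|H|\,aQa)\le CD\lambda^6.$$

*Proof* We first prove that, for all $\psi$ in the range of $B$,

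$$\|rHa^2\psi\|\le CJ^{3/2}\|a\psi\|. \tag{9}$$

Let $\alpha<1$ and $t$ be powers of 2 such that $q:=\alpha t/16\ge1$. Define
$$Z=\{i:\alpha<a_i\le2\alpha,\ t<r_i\le2t\},$$
and let $Z'$ be the set of indices within distance $q$ of $Z$. By (8), on $Z'$ we have $\alpha/2\le a\le3\alpha$ and $t/2\le r\le3t$. Therefore, each index belongs to a bounded number of the sets $Z'$, and $Z'$ does not meet $\{\theta\ge1/2\}$.

Take $p$ from Lemma 3.3 and write $\psi=Bv$. Since $p(x)-x$ is divisible by each $x-\mathrm iy_j$, the vector $(p(H)-H)\psi$ is obtained by applying to $v$ a polynomial in $H$ of degree at most $q-1$. Hence it vanishes on $Z$, and

$$1_ZH\psi=1_Zp(H)\psi=1_Zp(H)1_{Z'}\psi.$$

If $i\in Z$ and $j\sim i$, then $j\in Z'$ and $|a_j^2-a_i^2|\le C\alpha/t$. Writing $Ha^2=a^2H+[H,a^2]$, we get

$$\|1_ZHa^2\psi\|\le C\Big(\frac{\alpha^2J^{3/2}}q+\frac\alpha t\Big)\|1_{Z'}\psi\|\le\frac{CJ^{3/2}}t\|1_{Z'}a\psi\|.$$

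An index $i$ that lies in none of the sets $Z$ satisfies $a_ir_i\le64$. By (8), its neighbors satisfy $a_j\le72/r_i$. So,
$$r_i|(Ha^2\psi)_i|\le72\sum_{j\sim i}|a_j\psi_j|.$$
Squaring and adding these estimates gives (9).

By (9), $\|rHaQ\|\le CJ^{3/2}$. Divide the rows of $HaQ$ into $O(\lambda)$ blocks. The first, labeled $t=1$, has $r\le1$. The others have $t/2<r\le t$, for $t=2,4,\dots$. The block labeled $t$ has norm at most $CJ^{3/2}/t$. By locality, its rank is at most that of $a^21_{A_{t+1}}B$, which is at most $CJDt$ by (7). Therefore,

$$\operatorname{Tr}(|H|\,aQa)\le\|HaQ\|_1\le CJ^{5/2}D\lambda\le CD\lambda^6.\qquad\square$$

We now compare the amount of correlation with the supply of low-energy vectors. By (4), we may fix $C_1$ such that $2(\#\partial A_t+Dt)\le C_1Dt$ for all $t\ge1$. Let

$$m=\lceil4C_1J\rceil,\qquad\eta=\frac1{8m}.$$

Divide $(-1/4,1/4)$ into $2m$ open intervals of length $2\eta$. The indices whose value of $\theta$ lies in one of these intervals form a *layer*. For a layer $M$, let $n_M(E)$ be the number of singular values smaller than $E$ of the restriction $H:\mathbb F^M\to\mathbb F^\Lambda$.

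The next proof is a Combes-Thomas estimate [20] on a subspace of small codimension.

**Lemma 3.5** *There exists $\Gamma\in[1,C\lambda^3]$ with the following property. Let $t\ge\Gamma$, and let $M=\{|\theta-\theta_*|<\eta\}$ be a layer with $n_M(\Gamma/t)<Dt$. Then $\mathcal V$ has a subspace $\mathcal V_0$, of codimension at most $C_1JDt$, such that*

$$\|1_{\{\theta<\theta_*\}}Bv\|\le\varepsilon\|v\|\qquad\text{for all }v\in\mathcal V_0. \tag{10}$$

*Proof* Put $\beta=C_2\lambda/\eta$ and $\Gamma=2C_0\beta$, where $C_0\ge1$ and $C_2\ge2$ are fixed below. The weight

$$F=\exp\big(\beta\max\{\eta-|\theta-\theta_*|,0\}\big)-1$$

is supported in $M$. For each node $y$, write $\psi=(H-\mathrm iyI)^{-1}v$ and impose two conditions on $v$:

- $\psi$ vanishes on $\partial A_t$, and consequently on $A_t$;
- $F\psi$ is orthogonal to the right singular vectors counted by $n_M(\Gamma/t)$.

These are at most $J(\#\partial A_t+Dt)$ complex linear equations. They define a subspace $\mathcal V_0$ of codimension at most $C_1JDt$ over $\mathbb F$.

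Let $v\in\mathcal V_0$. Since $Fv=0$, we have $(H-\mathrm iyI)F\psi=[H,F]\psi$. The $i$-th entry of this vector is $\sum_jH_{ij}(F_j-F_i)\psi_j$.

In a nonzero term of this sum, neither $i$ nor $j$ belongs to $A_t$, and one of them belongs to $M$. That index has $r>t$, so $|\theta_i-\theta_j|\le2/t$ by (3). As $t\ge2\beta$, it follows that $|F_j-F_i|\le(4\beta/t)(F_j+1)$. Thus, with $C_0$ depending only on $d$ and $\nu$,

$$\frac\Gamma t\|F\psi\|\le\|HF\psi\|\le\|(H-\mathrm iyI)F\psi\|\le\frac{C_0\beta}t\big(\|F\psi\|+\|\psi\|\big).$$

Hence $\|F\psi\|\le\|\psi\|\le\|v\|/g$.

Now put $\chi=1_{\{\theta<\theta_*\}}$. Then $(H-\mathrm iyI)\chi\psi=[H,\chi]\psi$. A nonzero term on the right comes from neighbors $i,j\notin A_t$ on opposite sides of $\theta_*$. The one with $\theta<\theta_*$ has $r>t$. Therefore $|\theta_j-\theta_*|\le2/t\le\eta/2$, and so $F_j\ge e^{\beta\eta/2}-1$. We conclude that

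$$\|\chi\psi\|\le\frac{C\|v\|}{g^2(\ell^{C_2/2}-1)}.$$

The numbers $1/g$, $1/\varepsilon$ and $\sum_jw_j$ are bounded by fixed powers of $\ell$. Summing over the nodes gives (10) if $C_2$ is large enough. □

*Proof of Theorem 3.1* Let $t$ be the first element of $\{\Gamma,2\Gamma,4\Gamma,\dots\}$ for which some layer $M$ satisfies $n_M(\Gamma/t)<Dt$. It exists because $n_M\le n$.

At least $m$ of the other layers lie on the same side of $M$. The layers, the constants and the assertion of the theorem are unchanged by the reflection $s\mapsto-s$. So we may assume that these $m$ layers lie in $\{\theta<\theta_*\}$.

Take $\mathcal V_0$ from Lemma 3.5, and let $k\le C_1JDt$ be its codimension.

Suppose first that $t=\Gamma$. Since $1_-P1_+=-\frac121_-S1_+$, (6) and (10) give
$$\|1_-P1_+\|_1\le k+n\varepsilon\le CD\lambda^5.$$
The theorem follows from Lemma 3.1 with $X=P$.

Suppose now that $t>\Gamma$. By the minimality of $t$, every layer supports at least $Dt/2$ orthonormal vectors $z$ with $\|Hz\|<2\Gamma/t$. The layers are disjoint and $mDt/2\ge2k$. Thus we may choose $2k$ such orthonormal vectors supported in $\{-1/4<\theta<\theta_*\}$.

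Let $B_1$ be the restriction of $B$ to the orthogonal complement of $\mathcal V_0$ in $\mathcal V$. Let the columns of $V$ be an orthonormal basis of the range of $aB_1$. There are $k'\le k$ of them.

Inside the span of the $2k$ chosen vectors, the subspace orthogonal to the range of $B_1$ has dimension at least $k$. Let $Z$ have $k'$ orthonormal columns in this subspace. Then

$$aZ=0,\qquad B_1^*Z=0,\qquad\operatorname{Tr}(Z^*|H|Z)\le2k\cdot\frac{2\Gamma}t\le CD\lambda^5. \tag{11}$$

Define

$$W=\frac1{\sqrt2}\Big(aV+Z(2I-V^*a^2V)^{1/2}\Big),\qquad U=I-2WW^*,\qquad X=UPU.$$

Since $aZ=0$, we have $W^*W=I$. So $U$ is a unitary reflection and $X$ is a projection. The columns of $W$ are supported in $\{\theta<\theta_*\}$. In particular, $U1_+=1_+$.

Let $\xi=1_-\xi$. Then $a\xi=\xi$ and $Z^*\xi=0$, so $W^*\xi=V^*\xi/\sqrt2$. By (11),

$$B_1^*U\xi=B_1^*\xi-(aB_1)^*VV^*\xi=B_1^*\xi-(aB_1)^*\xi=0.$$

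Moreover, $U\xi$ is supported in $\{\theta<\theta_*\}$. Together with (10), this gives $\|1_-UB\|\le\varepsilon$. Hence, by (6),

$$\|1_-X1_+\|_1=\tfrac12\|1_-US1_+\|_1\le n\varepsilon\le CD.$$

Finally, $X-P=-2U[P,WW^*]$, and $P$ commutes with $|H|$. By (2), Lemma 3.4 and (11),

$$\mathcal E(X)\le16\operatorname{Tr}(W^*|H|W)\le16\operatorname{Tr}(|H|\,aVV^*a)+32\operatorname{Tr}(Z^*|H|Z)\le CD\lambda^6.$$

Lemma 3.1 completes the proof. □

## 4 Restoration without fill-in

We return to the whole system. For a matrix $A$, we denote by $A_e$ its principal submatrix on $\Lambda_e$.

**Algorithm 4.1** Construction of a sparse projection

The data are a local matrix $H$ and levels $\mu_e,\mu_\alpha\in[-2,2]$, one for each face $e$ with $\Lambda_e\neq\emptyset$ and one for each adjacent cell $\alpha$.

**Step 1.** Faces

For each face $e$, compute the splitting $\Pi_e$ given by Theorem 3.1 for $(H_e-\mu_eI)/3$. Assign $\Pi_e$ to the cell on the side $s<0$, and $1_{\Lambda_e}-\Pi_e$ to the other cell.

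**Step 2.** Cells

For each cell $\alpha$, let $\Pi_\alpha$ be the sum of the projections assigned to it.

**Step 3.** Occupation

Diagonalize $\Pi_\alpha H\Pi_\alpha$ on the range of $\Pi_\alpha$ and select the eigenvectors with eigenvalue smaller than $\mu_\alpha$. Return the projection $X$ on the span of all selected vectors.

The projections $\Pi_\alpha$ are mutually orthogonal and their sum is $I$. Each is supported in a cube of side $2\ell$, whose diameter is $R$. Thus the eigenvectors computed at Step 3 form an orthonormal basis of $\mathbb F^K$ consisting of $R$-localized vectors, and $X\in\mathcal P_R$.

The splittings were computed in isolated diamonds, whereas the ground state may have long-range correlations. The following lemma shows that their costs can nevertheless be added.

**Lemma 4.1** *Let $A$ be local, let $\Pi_e$ be arbitrary splittings, and define $\Pi_\alpha$ as above. Then*

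$$\sum_\alpha\Omega(\Pi_\alpha A\Pi_\alpha)\le\Omega(A)+\sum_e\gamma(A_e,\Pi_e)+CL^d\ell^{-2}\lambda.$$

*Proof* Let $P=1(A<0)$, and let $\rho_e$ attain the minimum that defines $\gamma(A_e,\Pi_e)$. Put $\hat A=\bigoplus_eA_e$ and $\hat\rho=\bigoplus_e\rho_e$. On each diamond define

$$\varphi=\pi\max\{|\theta|-1/2,0\},\qquad b=\sin\varphi,\qquad c=\cos\varphi.$$

Both matrices

$$\rho=bPb+c\hat\rho c,\qquad\rho'=cPc+b\hat\rho b$$

lie between $0$ and $I$. Consider

$$\operatorname{Tr}(A\rho)+\operatorname{Tr}(\hat A\rho')-\operatorname{Tr}(AP)-\operatorname{Tr}(\hat A\hat\rho). \tag{12}$$

A pair $i\sim j$ in the same diamond contributes
$$A_{ji}(P_{ij}+\hat\rho_{ij})\big(\cos(\varphi_i-\varphi_j)-1\big)$$
to (12). By (3), its modulus is at most $C\min\{1,r_i^{-2}\}$.

A pair $i\sim j$ in different diamonds contributes $A_{ji}P_{ij}(b_ib_j-1)$. In this case $r_i-|s_i|\le2$, so $c_i\le2\pi/r_i$, and the same holds for $j$. Also, $1-b_ib_j\le c_i^2+c_j^2$.

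By (4) and a dyadic sum, $\sum_{i\in\Lambda_e}\min\{1,r_i^{-2}\}\le CD\lambda$. Hence (12) is at most $CL^d\ell^{-2}\lambda$. Since $\operatorname{Tr}(\hat A\rho')\ge\sum_e\Omega(A_e)$, we obtain

$$\operatorname{Tr}(A\rho)\le\Omega(A)+\sum_e\gamma(A_e,\Pi_e)+CL^d\ell^{-2}\lambda.$$

It remains to replace $\rho$ by $\tilde\rho=\sum_\alpha\Pi_\alpha\rho\Pi_\alpha$. Since $c=1$ where $|\theta|<1/2$, the matrix $c\hat\rho c$ commutes with every $\Pi_\alpha$ and is not changed.

If $b_i\ne0$, the $i$-th coordinate vector belongs to the range of $\Pi_\alpha$, where $\alpha$ is the cell containing $x_i$. So the only effect on $bPb$ is to delete entries between different cells. A deleted entry with $i\sim j$ has $|s_i|\le1$, because $|s_i|$ is the distance from $x_i$ to the boundary of its cell. It also has $|\theta_i|>1/2$, and therefore $r_i\le2$. By (4), there are at most $CD$ such entries per diamond.

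Thus $\operatorname{Tr}(A\tilde\rho)\le\operatorname{Tr}(A\rho)+CL^d\ell^{-2}$. Since $\sum_\alpha\Omega(\Pi_\alpha A\Pi_\alpha)\le\operatorname{Tr}(A\tilde\rho)$, the lemma is proved. □

*Proof of Theorem 2.1* Suppose that all the levels lie within $4R^{-2}$ of some $\mu\in[-2,2]$. Apply Lemma 4.1 to $A=(H-\mu I)/3$. By Theorem 3.1 and (5), each cost is at most $CD\lambda^6$. Selecting eigenvectors with $\mu_\alpha$ instead of $\mu$ adds at most $4KR^{-2}$. Therefore, the output of Algorithm 4.1 satisfies

$$\operatorname{Tr}[(H-\mu I)X]\le\Omega(H-\mu I)+CL^dR^{-2}\log^6R. \tag{13}$$

Taking all the levels equal to zero proves the first statement.

For the second, divide $[-2,2]$ into $\lceil R^2\rceil$ equal steps. Start with all the levels at $-2$, so that $X=0$. Raise them, one at a time, to the next grid value. Repeat until all of them equal 2, so that $X=I$.

Each change affects at most two cells, and so alters $\operatorname{Tr}X$ by at most $CR^d$. Thus, at some stage, $|\operatorname{Tr}X-N|\le CR^d$ and (13) holds for some $\mu$. Add or remove at most $CR^d$ vectors of the basis from Step 3 to make the trace equal to $N$. This changes the left side of (13) by at most $CR^d$. The result follows from $\Omega(H-\mu I)+\mu N\le E_N(H)$. □

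**Remarks** Each splitting depends only on the entries of $H$ in its own diamond. Algorithm 4.1 uses spectral decompositions, but only of matrices of order $O(R^d)$. For fixed $R$, its work is $O(L^d)$.

By duality, any matrix with fractional occupations and integer trace can be restored to a random sparse feasible matrix, with little bias in the entries that determine local energies.

**Corollary 4.1** *Let $0\le\rho\le I$ have integer trace $N$, and let $2\le R\le L$. There exists a convex combination $\bar X$ of matrices in $\mathcal P_R$ with trace $N$ such that*

$$\sum_{i\sim j}|\bar X_{ij}-\rho_{ij}|\le C\big(L^dR^{-2}\log^6R+R^d\big).$$

*Proof* The left side is the maximum of $\operatorname{Tr}[A(\bar X-\rho)]$ over Hermitian $A$ supported on the pairs $i\sim j$, with $|A_{ij}|\le1$. Both $A$ and $\bar X$ range over compact convex sets, so the minimum over $\bar X$ and the maximum over $A$ may be exchanged. For each $A$, the matrix $A/C$ is local and $\operatorname{Tr}(A\rho)\ge E_N(A)$. Apply Theorem 2.1. □

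## 5 Nonlinear objectives and Schrödinger operators

### 5.1 Nonlinear objectives

As in [1], a feasible point $Y$ of (1) is *Aufbau* if it minimizes $\operatorname{Tr}[\nabla f(Y)X]$ on the feasible set. To pass from the linearized problem to $f$, we bound the change in the local entries by the excess energy. This argument follows the idea of the Lieb-Thirring inequalities at positive density [21].

**Theorem 5.1** *Let $0<N<K$ and $2\le R\le L$. Let $Y$ be an Aufbau point of* (1) *such that $H=\nabla f(Y)$ is local, and let $\mu$ lie between the $N$-th and $(N+1)$-th eigenvalues of $H$. Assume that, for all feasible $X$,*

$$f(X)\le f(Y)+\operatorname{Tr}[H(X-Y)]+M\sum_{i\sim j}|X_{ij}-Y_{ij}|^2, \tag{14}$$

*and that*

$$\big(1(|H-\mu I|\le E)\big)_{ii}\le\kappa E\qquad\text{for all }i\text{ and all }E\ge1/R. \tag{15}$$

*Then there exists a feasible $X\in\mathcal P_R$ for which both $f(X)-f(Y)$ and $\sum_{i\sim j}|X_{ij}-Y_{ij}|^2$ are at most*

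$$C'\big(L^dR^{-2}\log^7R+R^d\log R\big),$$

*where $C'$ depends only on $d$, $\nu$, $M$ and $\kappa$.*

*Proof* Take $X$ from the second part of Theorem 2.1. Put $\Delta=X-Y$, $A=H-\mu I$ and $\mathcal E=\operatorname{Tr}(H\Delta)$. Since $Y$ is Aufbau and $\operatorname{Tr}\Delta=0$, identity (2) gives $\mathcal E=\operatorname{Tr}(|A|\Delta^2)$.

Let $h_k=2^k/R$ and $Q_k=1(|A|\le h_k)$ for $k\ge0$. Let $Q_{-1}=0$ and $P_k=Q_k-Q_{k-1}$. Then

$$\Delta=\sum_k\big(P_k\Delta Q_k+Q_{k-1}\Delta P_k\big),$$

with $O(\log R)$ nonzero terms. If $e_i$ is the $i$-th coordinate vector, (15) gives
$$|(P_k\Delta Q_k)_{ij}|^2\le\|\Delta P_ke_i\|^2\|Q_ke_j\|^2\le\kappa h_k\|\Delta P_ke_i\|^2.$$
The other term obeys the same bound with $i$ and $j$ exchanged. By the Cauchy-Schwarz inequality,

$$\sum_{i\sim j}|\Delta_{ij}|^2\le C\kappa\log R\sum_kh_k\|\Delta P_k\|_F^2.$$

For $k\ge1$ we have $h_kP_k\le2|A|P_k$, so these terms add up to at most $2\mathcal E$. The term $k=0$ is at most $h_0\operatorname{Tr}Q_0\le\kappa KR^{-2}$. The bound on $\mathcal E$ from Theorem 2.1 and (14) complete the proof. □

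**Remarks** The Hartree-Fock energy of [1] has a local gradient and satisfies (14), in suitable units, if its integrals are bounded and vanish unless all their centers lie within a fixed distance. Condition (15) bounds the local density of states at the Fermi level, at resolution $1/R$. It holds if there is a gap around $\mu$, but it does not require one.

Condition (15) cannot simply be dropped. Take the sites $1,\dots,L$ in dimension one, with $R$ an integer and $L=6NR$. Call the multiples of $3R$ special, and define

$$f(X)=\sum_{i\text{ special}}(X_{ii}-1/2)^2+\sum_{j\text{ not special}}X_{jj}.$$

Pairing the special sites gives an Aufbau minimizer with $f=0$. Now let $X$ be an $R$-banded projection and let $i$ be special, with $X_{ii}=x>0$. Then
$$x-x^2=\sum_{j\ne i}|X_{ij}|^2\le x\sum_{0<|j-i|\le R}X_{jj}.$$
So the sites within distance $R$ of $i$ contribute at least $(x-1/2)^2+1-x\ge1/4$. They also contribute at least $1/4$ if $x=0$. Hence $f(X)\ge L/(12R)$.

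### 5.2 Schrödinger operators

The exponent 2 is not an effect of working in a finite basis. In the next statement, the Fermi level has been subtracted from the potential.

**Theorem 5.2** *Let $V:\mathbb R^d\to\mathbb R$ be smooth and bounded, with bounded derivatives of all orders, and assume that $V\ge1$ outside $[0,L]^d$. Let $\Omega$ be the sum of the negative eigenvalues of $-\nabla^2+V$. For every $\delta>0$ and $2\le R\le L$ there exists a finite $L^2$-orthonormal family $\{u_k\}\subset H^1(\mathbb R^d)$, with supports of diameter at most $R$, such that*

$$\sum_k\int\big(|\nabla u_k|^2+V|u_k|^2\big)\le\Omega+CL^dR^{-2+\delta}.$$

*Here $C$ depends only on $d$, $\delta$ and bounds for $V$ and finitely many of its derivatives.*

*Proof* In this proof, constants have the dependence just described. By Neumann bracketing there are at most $CL^d$ negative eigenvalues. So the empty family suffices for bounded $R$.

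Fix an integer $p>d/\delta$ and put $h=R^{-1/p}$. Tensor products of Daubechies scaling functions of sufficiently high order give an orthonormal family, indexed by $h\mathbb Z^d$, with the following properties [22]. The supports have diameter at most $Ch$, and the $L^2$ projection $Q_h$ on their closed span satisfies

$$\|u-Q_hu\|_{H^1}\le Ch^p\|u\|_{H^{p+1}},\qquad\|Q_hu\|_{H^1}\le Ch^{-1}\|u\|_{L^2}.$$

Retain the basis functions centered in $[-L,2L]^d$. Let $Q$ be the projection on their span, and let $H$ be the corresponding Galerkin matrix.

Let $u$ be a normalized eigenfunction with eigenvalue $\zeta<0$. Elliptic regularity gives $\|u\|_{H^{p+1}}\le C$. Let $w=\frac12\operatorname{dist}(\cdot,[0,L]^d)$. Testing the equation against $e^{2w}u$, with $w$ first truncated, gives $\|e^wu\|_{L^2}\le C$. Hence $v=u-Qu$ satisfies
$$\|v\|_{H^1}\le Ch^p+Ch^{-1}e^{-L/2}\le C/R.$$
The energy of $Qu$ is

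$$\zeta-2\zeta\|v\|_{L^2}^2+\int\big(|\nabla v|^2+V|v|^2\big)\le\zeta+CR^{-2}.$$

The compression by $Q$ of the negative spectral projection lies between $0$ and $I$. Summing over the eigenfunctions, we get $\Omega(H)\le\Omega+CL^dR^{-2}$.

The matrix $H$ has norm at most $Ch^{-2}$ and range at most $Ch$. Rescale it and apply Theorem 2.1 with localization diameter $R/2$ in the original units. For large $R$, the resulting functions have supports of diameter at most $R$. Their energy exceeds $\Omega(H)$ by at most

$$Ch^{-2}(L/h)^d(R/h)^{-2}\log^6(R/h)\le CL^dR^{-2+d/p}\log^6R.\qquad\square$$

## 6 Optimality of the exponent

Let $H$ be a local translation-invariant operator on $\mathbb Z^d$, with $\nu$ orbitals per site, and let $H_L$ be its restriction to $\{1,\dots,L\}^d$. Define

$$e_{\rm exact}(R)=\liminf_{L\to\infty}L^{-d}\min\{\operatorname{Tr}(H_LX)-\Omega(H_L):X\text{ is an }R\text{-banded projection}\}.$$

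Define $e_{\rm relaxed}(R)$ in the same way, using all $R$-banded matrices with $0\le X\le I$. The competitors need not be periodic. By Theorem 2.1,

$$e_{\rm relaxed}(R)\le e_{\rm exact}(R)\le CR^{-2}\log^6R.$$

Let $\tau$ denote the trace per unit volume and let $P=1(H<0)$. The normalized moments of $H_L$ converge to those of $H$. So, by polynomial approximation, $L^{-d}\Omega(H_L)\to\tau(HP)$. In this section, constants may depend on $H$.

### 6.1 Metals

**Theorem 6.1** *Let $\nu=1$, and assume that the symbol $h$ of $H$ has a zero at which $\nabla h\ne0$. Then there exists $c>0$ such that $e_{\rm relaxed}(R)\ge cR^{-2}$ for all large $R$.*

*Proof* Let $0\le X\le I$ be $R$-banded. Let $\omega(k)$ be its expectation in the normalized plane wave of momentum $k$ on the box. Then $0\le\omega\le1$, and $\omega$ is a trigonometric polynomial of degree at most $R$ in each variable. Bernstein's inequality gives $|\partial\omega/\partial k_j|\le R/2$. With the normalized measure on the torus,

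$$L^{-d}\operatorname{Tr}(H_LX)-\tau(HP)=\int|h|\,\big|\omega-1_{\{h<0\}}\big|\,dk. \tag{16}$$

After renumbering the coordinates, the zero set of $h$ contains a graph $k_1=\zeta(k')$ over a fixed open set. Across this graph $h$ changes sign, and near it $|h|\ge c|k_1-\zeta(k')|$.

At each point of the graph, $\omega$ differs by at least $1/2$ from one of the values 0 and 1. Hence $|\omega-1_{\{h<0\}}|\ge1/4$ on an adjacent $k_1$-interval of length $1/(2R)$. Integrating shows that (16) is at least $cR^{-2}$, uniformly in $L$. □

### 6.2 Chern insulators

Now let $d=2$ and $\mathbb F=\mathbb C$, and assume that the spectrum of $H$ avoids an interval $(-g,g)$. Then $P$ has exponentially decaying entries [20]. Let $\partial_j=\mathrm i[x^{(j)},\cdot\,]$, where $x^{(j)}$ is the $j$-th position coordinate. Up to a sign convention, the Chern number of $P$ is [23]

$$\operatorname{ch}(P)=2\pi\mathrm i\,\tau\big(P[\partial_1P,\partial_2P]\big).$$

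Nearest-neighbor examples with $\nu=2$ and $\operatorname{ch}(P)=\pm1$ are given in [24]. The next theorem gives an energy form of the obstruction in [11, 12]. Its proof uses the fact that the total Chern marker of a finite system vanishes [25].

**Theorem 6.2** *Under these assumptions, if $\operatorname{ch}(P)\ne0$, there exists $c>0$ such that, for all large $R$,*

$$e_{\rm relaxed}(R)\le e^{-cR},\qquad e_{\rm exact}(R)\ge cR^{-2}.$$

*Proof* Let $p$ be the Bernstein polynomial of degree $\lfloor R\rfloor$ of $1_{\{x<0\}}$ on $[-1,1]$. It takes values in $[0,1]$. By Hoeffding's inequality, its error on $g\le|x|\le1$ is exponentially small in $R$. Restricting $p(H)$ to the box and letting $L\to\infty$ proves the first bound.

Let $X$ be an $R$-banded projection on the box. Let $\tilde X$ be the direct sum of its translates by $L\mathbb Z^2$, so that $\tau(H\tilde X)=L^{-2}\operatorname{Tr}(H_LX)$. On the box,

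$$X\big[[x^{(1)},X],[x^{(2)},X]\big]X=[Xx^{(1)}X,\,Xx^{(2)}X].$$

The right side is a commutator of finite matrices. Therefore $\operatorname{ch}(\tilde X)=0$.

Put
$$\Delta=\tilde X-P,\qquad\delta^2=\tau(\Delta^2),\qquad u^2=\tau\big((\partial_1\Delta)^2+(\partial_2\Delta)^2\big).$$
Beyond distance $R$, the entries of $\Delta$ are those of $-P$. Hence $u\le R\delta+o(1)$ as $R\to\infty$, uniformly in $L$ and $X$.

The difference $\operatorname{ch}(\tilde X)-\operatorname{ch}(P)$ equals $2\pi\mathrm i$ times

$$\tau\big(\Delta[\partial_1P,\partial_2P]\big)+\tau\Big(\tilde X\big([\partial_1\Delta,\partial_2P]+[\partial_1P,\partial_2\Delta]+[\partial_1\Delta,\partial_2\Delta]\big)\Big).$$

The operators $\partial_jP$ are bounded and $\|\tilde X\|\le1$. By the Cauchy-Schwarz inequality, $|\operatorname{ch}(P)|\le C(\delta+u+u^2)$. It follows that $R\delta\ge c$ for all large $R$.

Identity (2) also holds for the trace $\tau$ on $L$-periodic operators. So,

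$$\tau(H\tilde X)-\tau(HP)=\tau(|H|\Delta^2)\ge g\delta^2\ge gc^2R^{-2}.\qquad\square$$

## 7 Final remarks

For bounded finite-range Hamiltonians, exact idempotency and strict sparsity are compatible with an energy error $R^{-2+o(1)}$ per unit volume in the large-volume limit. In the worst case, this exponent is the best possible.

The two lower bounds have different consequences for restoration methods. For the metals of Theorem 6.1, relaxing $X^2=X$ to $0\le X\le I$ gains at most a power of $\log R$. For the Chern insulators of Theorem 6.2, it turns an algebraic error into an exponential one. On such problems, exact restoration forces a bandwidth that grows as a power of the inverse tolerance, whereas relaxed iterates need only a logarithmic one.

Some questions remain open. We do not know whether any logarithm is needed in Theorem 2.1. We have not optimized the constants or tested Algorithm 4.1 numerically. Theorem 5.1 does not cover non-Aufbau minimizers, nor the unscreened Coulomb interaction, for which one would also have to control the charge moved across each face.

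## References

1. Francisco, J.B., Martínez, J.M., Martínez, L., Pisnitchenko, F.: Inexact restoration method for minimization problems arising in electronic structure calculations. Comput. Optim. Appl. **50**, 555–590 (2011)
2. Goedecker, S.: Linear scaling electronic structure methods. Rev. Mod. Phys. **71**, 1085–1123 (1999)
3. Li, X.-P., Nunes, R.W., Vanderbilt, D.: Density-matrix electronic-structure method with linear system-size scaling. Phys. Rev. B **47**, 10891–10894 (1993)
4. Mauri, F., Galli, G., Car, R.: Orbital formulation for electronic-structure calculations with linear system-size scaling. Phys. Rev. B **47**, 9973–9976 (1993)
5. Cycon, H.L., Froese, R.G., Kirsch, W., Simon, B.: Schrödinger Operators. Springer, Berlin (1987)
6. Benzi, M., Boito, P., Razouk, N.: Decay properties of spectral projectors with applications to electronic structure. SIAM Rev. **55**, 3–64 (2013)
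7. Coifman, R.R., Meyer, Y.: Remarques sur l'analyse de Fourier à fenêtre. C. R. Acad. Sci. Paris Sér. I **312**, 259–261 (1991)
8. E, W., Li, T., Lu, J.: Localized bases of eigensubspaces and operator compression. Proc. Natl. Acad. Sci. USA **107**, 1273–1278 (2010)
9. Cornean, H.D., Gontier, D., Levitt, A., Monaco, D.: Localised Wannier functions in metallic systems. Ann. Henri Poincaré **20**, 1367–1391 (2019)
10. Sathe, P., Harper, F., Roy, R.: Compactly supported Wannier functions and strictly local projectors. J. Phys. A **54**, 335302 (2021)
11. Chen, L., Mazaheri, T., Seidel, A., Tang, X.: The impossibility of exactly flat non-trivial Chern bands in strictly local periodic tight binding models. J. Phys. A **47**, 152001 (2014)
12. Read, N.: Compactly supported Wannier functions and algebraic K-theory. Phys. Rev. B **95**, 115309 (2017)
13. Bols, A.: Localization dichotomy for Hall insulators on the lattice. arXiv:2610.08278 (2026)
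14. Yu, X.-H., Gao, X.: Optimal local preparation of two-dimensional topological states across the tenfold way. arXiv:2611.38459 (2026)
15. Hastings, M.B.: Making almost commuting matrices commute. Commun. Math. Phys. **291**, 321–345 (2009)
16. Doplicher, S., Longo, R.: Standard and split inclusions of von Neumann algebras. Invent. Math. **75**, 493–536 (1984)
17. Powers, R.T., Størmer, E.: Free states of the canonical anticommutation relations. Commun. Math. Phys. **16**, 1–33 (1970)
18. Stenger, F.: Numerical Methods Based on Sinc and Analytic Functions. Springer, New York (1993)
19. Kressner, D., Šušnjara, A.: Fast computation of spectral projectors of banded matrices. SIAM J. Matrix Anal. Appl. **38**, 984–1009 (2017)
20. Combes, J.M., Thomas, L.: Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Commun. Math. Phys. **34**, 251–270 (1973)
21. Frank, R.L., Lewin, M., Lieb, E.H., Seiringer, R.: A positive density analogue of the Lieb-Thirring inequality. Duke Math. J. **162**, 435–495 (2013)
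22. Cohen, A.: Numerical Analysis of Wavelet Methods. North-Holland, Amsterdam (2003)
23. Bellissard, J., van Elst, A., Schulz-Baldes, H.: The noncommutative geometry of the quantum Hall effect. J. Math. Phys. **35**, 5373–5451 (1994)
24. Qi, X.-L., Wu, Y.-S., Zhang, S.-C.: Topological quantization of the spin Hall effect in two-dimensional paramagnetic semiconductors. Phys. Rev. B **74**, 085308 (2006)
25. Bianco, R., Resta, R.: Mapping topological order in coordinate space. Phys. Rev. B **84**, 241106 (2011)
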